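# A Short Proof of Convergence for Dual Expectile-Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual expectile-quantile regression represents a return distribution by $K$ of its expectiles, each chosen to stand in for a quantile. Jullien et al. (2025) proved that this representation converges in the $1$-Wasserstein distance for bounded distributions with finitely many atoms. Their proof establishes the absolute continuity of the expectile function through the Banach–Zarecki theorem, and combines it with an error bound for quantile approximation.

We give a short, self-contained proof that needs neither ingredient. The inverse of the expectile function is an explicit increasing function, and in the coordinate it defines, the projection is a rounding. Convergence then follows by tracking a single sample. The proof needs no assumption on the atoms and covers every $p$-Wasserstein distance with $p<\infty$. With a domination step added, it also covers unbounded distributions.

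## 1 Introduction

Distributional reinforcement learning (RL) works with the law of the return, which has to be compressed into finitely many numbers after each Bellman update (Bellemare et al., 2023). Quantiles suit this purpose because they can be reused as samples (Dabney et al., 2018). Expectiles have a smoother loss, but reusing them as samples makes the estimated distribution collapse (Rowland et al., 2019).

Jullien et al. (2025) combine the two. Their projection finds the expectile fraction of each quantile, rounds it to a grid of $K$ fractions, and returns the expectile at the rounded fraction. Their main theorem says that the resulting error vanishes as $K$ grows. To prove it, they control the displacement of all $K$ atoms at once, which leads them to study the regularity of the expectile function. Here, *we follow one sample through the projection, so that no uniform control is needed.*

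This note makes three contributions:

- We prove the theorem from the definition of expectiles, without the restriction on atoms. Beyond calculus, we use only inverse transform sampling, the countability of the jumps of a monotone function, and bounded convergence.
- We extend the argument to every distribution with a finite $p$-th moment.
- We show on a toy example that there is no convergence rate depending only on $K$ and the range of the distribution.

The complete proof of the theorem is Appendices A and B. It does not depend on the last two items.

## 2 Background

### 2.1 Distributional reinforcement learning

Fix a Markov decision process with discount factor $\gamma$, and a policy $\pi$. Let $\nu$ assign a distribution $\nu(\xi)$ on $\mathbb R$ to each state-action pair $\xi$. The distributional Bellman operator defines $(\mathcal T^\pi\nu)(\xi)$ as the law of $R+\gamma Z'$. Here the reward $R$ and the next pair $\xi'$ come from one transition out of $\xi$ under $\pi$, and $Z'$ is then drawn from $\nu(\xi')$.

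For $1\le p<\infty$, the Wasserstein distance $W_p(\mu,\eta)$ is the infimum of $(\mathbb E|X'-X|^p)^{1/p}$ over all pairs of random variables with $X'\sim\mu$ and $X\sim\eta$.

### 2.2 Quantiles and expectiles

Let $\eta$ be a distribution with bounded support and CDF $F_\eta$. Let $[a,b]$ be the convex hull of its support, and let $Z\sim\eta$. The *quantile function*
$$F_\eta^{-1}(v)=\inf\{x: F_\eta(x)\ge v\},\qquad 0<v<1,$$
is nondecreasing and takes values in $[a,b]$. If $V$ is uniform on $(0,1)$, then $F_\eta^{-1}(V)\sim\eta$.

Write $x_+=\max(x,0)$. For $0<\tau<1$, the *expectile* $E_\eta(\tau)$ is the minimizer of
$$\ell_\tau(x)=\mathbb E\left[\tau\,(Z-x)_+^2+(1-\tau)\,(x-Z)_+^2\right].$$
For $\tau=0$ and $\tau=1$ the minimizers form a half-line. We take the one in $[a,b]$, so that $E_\eta(0)=a$ and $E_\eta(1)=b$.

### 2.3 The dual projection

Let $\tau_k=\frac{2k-1}{2K}$ for $k=1,\dots,K$, and let $\mathrm{floor}^K(t)=\tau_{\lfloor Kt+1/2\rfloor}$. The projection of Jullien et al. (2025) is
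$$\Pi^K_{\mathcal M}\eta=\frac1K\sum_{k=1}^K\delta_{z_k},\qquad z_k=E_\eta\Big(\mathrm{floor}^K\big(E_\eta^{-1}(F_\eta^{-1}(\tau_k))\big)\Big).\tag{1}$$

Their statement leaves two boundary cases implicit. First, if $\eta=\delta_a$, then every expectile equals $a$, so $\Pi^K_{\mathcal M}\eta=\eta$ whichever fraction is assigned to $E_\eta^{-1}(a)$.

Second, a fraction $t<\tau_1$ is rounded to $\tau_0$, and the formula for $\tau_k$ would put $\tau_0$ outside the domain of $E_\eta$. We allow any $\tau_0\in[0,\tau_1]$, which covers both clipping to $0$ and clipping to the first grid point. For every such choice,
$$|\mathrm{floor}^K(t)-t|\le 1/K\qquad\text{for all }t\in[0,1].\tag{2}$$
Indeed, let $j=\lfloor Kt+1/2\rfloor$. If $j\ge1$, then $\tau_j\le t<\tau_j+1/K$. If $j=0$, then $t$ and $\tau_0$ both lie in $[0,\tau_1]$.

## 3 Related Work

### 3.1 Projections in distributional reinforcement learning

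The quantile projection $\frac1K\sum_k\delta_{F_\eta^{-1}(\tau_k)}$ was brought to RL by Dabney et al. (2018). Its $W_1$ error is $O(1/K)$ for bounded distributions and tends to zero for integrable ones (Jourdain and Reygner, 2016, Lemma 2.1).

For the dual projection, the only proof we know is that of Jullien et al. (2025). It splits the error in two by passing through the quantile projection. One term is bounded by a lemma of Rowland et al. (2019), and the other by the absolute continuity of $E_\eta$. Absolute continuity comes from the Banach–Zarecki theorem, whose Luzin N hypothesis is checked with a differentiability theorem for expectiles. That check is where $F_\eta$ is required to have finitely many discontinuities.

One could shorten their proof by using uniform continuity in place of absolute continuity. The split, the quantile error bound and a uniform estimate over the atoms would all remain. Our argument uses none of the three. It therefore carries over to unbounded distributions, whose expectile functions are not uniformly continuous.

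### 3.2 Expectiles and quantile couplings

Expectiles and their first-order condition are due to Newey and Powell (1987). Jones (1994) observed that they are the quantiles of another distribution, whose CDF is the function $G$ below. Holzmann and Klar (2016) record the same formula, and show that the expectile function is continuous without smoothness assumptions on $F_\eta$. Lemma 1 is thus classical, and we prove it only to be self-contained.

Realizing many distributions with one uniform variable, and discarding the jumps of the limiting quantile function, is the standard proof of Skorokhod's representation theorem on the line (Billingsley, 1995, Theorem 25.6). Our contribution is the observation that these two classical ideas suffice for the dual projection.

## 4 Method

### 4.1 Following a single sample

Draw a sample $X=F_\eta^{-1}(V)$ of $\eta$. The projection alters it twice: it rounds the quantile fraction $V$, and then rounds the expectile fraction of the result. Each rounding moves a fraction by at most $1/K$. For fixed $V$, we only have to check that the altered sample converges to $X$. This is easiest to see after applying $E_\eta^{-1}$, which has a closed form.

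### 4.2 Convergence of the dual operator

**Lemma 1.** *If $a<b$, the function*
$$G(x)=\frac{\mathbb E(x-Z)_+}{\mathbb E|x-Z|}$$
*is a continuous, strictly increasing bijection from $[a,b]$ to $[0,1]$, and $E_\eta$ is its inverse.*

All proofs are given in the appendix. Lemma 1 is all that the main theorem needs to know about expectiles.

**Theorem 2.** *For every distribution $\eta$ with bounded support and every $1\le p<\infty$,*
$$\lim_{K\to\infty}W_p(\Pi^K_{\mathcal M}\eta,\eta)=0.$$

The theorem of Jullien et al. (2025) is the case where $p=1$ and $F_\eta$ has finitely many discontinuities. Their second-moment assumption is implied by bounded support. Their corollary on the dual operator $\mathcal T^\pi_{\mathcal M^K}=\Pi^K_{\mathcal M}\mathcal T^\pi$ also follows, and is no longer limited to finitely supported distributions.

**Corollary 3.** *Suppose that rewards are bounded, that $\gamma<1$, and that all $\nu(\xi)$ are supported in one bounded interval. Then, for every state-action pair $\xi$,*
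$$\lim_{K\to\infty}W_1\big((\mathcal T^\pi_{\mathcal M^K}\nu)(\xi),(\mathcal T^\pi\nu)(\xi)\big)=0.$$

### 4.3 An extension: unbounded returns

When $Z$ is merely integrable, the expectile at $0<\tau<1$ is defined, as usual, by the first-order condition $(1-\tau)\,\mathbb E(x-Z)_+=\tau\,\mathbb E(Z-x)_+$. Since $E_\eta(0)$ may now be $-\infty$, we clip to the first grid point.

**Proposition 4.** *Take $\tau_0=\tau_1$, and let $1\le p<\infty$. If $\eta$ has a finite $p$-th moment, then $W_p(\Pi^K_{\mathcal M}\eta,\eta)\to0$.*

The moment assumption cannot be weakened. Without it, $\eta$ is at infinite $W_p$ distance from every finitely supported distribution.

## 5 Three Atoms: A Toy Example

Like the original theorem, Theorem 2 gives no rate. We now show that no rate holds uniformly over distributions on $[-1,1]$. For $K\ge2$, let $r=\tau_1=\frac1{2K}$ and
$$\eta_K=r\,\delta_{-1}+\tfrac12\,\delta_0+\left(\tfrac12-r\right)\delta_1.$$
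The formula of Lemma 1 gives
$$G(0)=\frac1K,\qquad G\left(-\tfrac14\right)=\frac{3r}{3-2r}>\tau_1.$$
Hence $\mathrm{floor}^K(G(0))=\tau_1$ and $E_{\eta_K}(\tau_1)<-\frac14$. By monotonicity, $z_k<-\frac14$ whenever $F_{\eta_K}^{-1}(\tau_k)\le0$, and in particular whenever $\tau_k\le\frac12$.

The projection therefore has mass at least $\frac12$ below $-\frac14$, while $\eta_K$ has mass $r\le\frac14$ below $0$. Any coupling moves a mass of at least $\frac14$ by at least $\frac14$, so
$$W_1(\Pi^K_{\mathcal M}\eta_K,\eta_K)\ge\tfrac1{16}\qquad\text{for all }K\ge2.$$

## 6 Conclusion

We have shown that the dual expectile-quantile projection converges because $E_\eta^{-1}$ is continuous and strictly increasing. Both properties can be read from its formula, and one coupling turns them into Wasserstein convergence. Like the original results, ours concern a single exact projection. The toy example suggests that an analysis of repeated projected updates will have to control the distributions met along the way.

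## Appendix

Sections A and B prove the main theorem. Sections C and D prove its corollary and its extension.

### A Proof of Lemma 1

Let $L(x)=\mathbb E(x-Z)_+$ and $U(x)=\mathbb E(Z-x)_+$. Both are $1$-Lipschitz, and $L+U>0$ because $Z$ is not constant. So $G=L/(L+U)$ is continuous on $\mathbb R$. It equals $0$ for $x\le a$ and $1$ for $x\ge b$.

For $a<x<b$, the variable $Z$ falls on each side of $x$ with positive probability. Hence, on $(a,b)$, both $L$ and $U$ are positive, $L$ strictly increases and $U$ strictly decreases. It follows that $G=1/(1+U/L)$ strictly increases there. By continuity, $G$ is a strictly increasing bijection from $[a,b]$ to $[0,1]$.

Since $Z$ is bounded, we may differentiate under the expectation:
$$\tfrac12\,\ell_\tau'(x)=(1-\tau)L(x)-\tau U(x)=\big(L(x)+U(x)\big)\big(G(x)-\tau\big).$$
For $0<\tau<1$, this is negative to the left of $G^{-1}(\tau)$ and positive to its right, so $E_\eta(\tau)=G^{-1}(\tau)$. For $\tau\in\{0,1\}$ the same equality holds by definition. ∎

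### B Proof of Theorem 2

If $a=b$, then $\Pi^K_{\mathcal M}\eta=\eta$, so assume $a<b$. Let $V$ be uniform on $(0,1)$ and let $V_K=\tau_{\lceil KV\rceil}$. Then $V_K$ is uniform on $\{\tau_1,\dots,\tau_K\}$, and $V_K\to V$. Set
$$X=F_\eta^{-1}(V),\qquad Y_K=F_\eta^{-1}(V_K),\qquad X_K=E_\eta\big(\mathrm{floor}^K(G(Y_K))\big).$$
All three lie in $[a,b]$. We have $X\sim\eta$, and $X_K\sim\Pi^K_{\mathcal M}\eta$ by (1) and Lemma 1.

The monotone function $F_\eta^{-1}$ has at most countably many discontinuities, so $Y_K\to X$ almost surely. On this event, (2) and the continuity of $G$ give
$$G(X_K)=\mathrm{floor}^K(G(Y_K))\longrightarrow G(X).$$

As $G$ is strictly increasing, this forces $X_K\to X$. Indeed, for fixed $\varepsilon>0$, the inequality $X_K\ge X+\varepsilon$ implies $G(X_K)\ge G(X+\varepsilon)>G(X)$, so it holds for only finitely many $K$. The same applies to $X_K\le X-\varepsilon$.

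Finally, $|X_K-X|\le b-a$, so bounded convergence yields
$$W_p(\Pi^K_{\mathcal M}\eta,\eta)^p\le\mathbb E|X_K-X|^p\longrightarrow0.\qquad∎$$

### C Proof of Corollary 3

Suppose that $|R|\le R_{\max}$ and that every $\nu(\xi')$ is supported in $[-B,B]$. Then $|R+\gamma Z'|\le R_{\max}+\gamma B$, so Theorem 2 applies to $\eta=(\mathcal T^\pi\nu)(\xi)$. ∎

### D Proof of Proposition 4

Assume again that $\eta$ is not a point mass. Replace $[a,b]$ by the convex hull $I$ of the support, which may be unbounded. As in Appendix A, $G$ is continuous and strictly increasing on $I$. As $x\to-\infty$, $L(x)$ stays bounded and $U(x)\to\infty$, so $G(x)\to0$. Symmetrically, $G(x)\to1$ as $x\to+\infty$. The first-order condition reads $G(x)=\tau$, so $E_\eta$ is still the inverse of $G$.

The proof in Appendix B that $X_K\to X$ almost surely is therefore unchanged. It remains to dominate $X_K$.

Let $m=\mathbb E|Z|$, $t=G(Y_K)$ and $s=\mathrm{floor}^K(t)=G(X_K)$. There are two cases.

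- If $t<\tau_1$, then $t<s=\tau_1\le\frac12$. Hence $Y_K\le X_K\le E_\eta(\frac12)=\mathbb EZ$, and $|X_K|\le|Y_K|+m$.
- If $t\ge\tau_1$, then $s\le t\le s+\frac1K\le3s$. Hence $X_K\le Y_K$, and
$$|X_K|-m\le(L+U)(X_K)=\frac{L(X_K)}{s}\le\frac{3L(Y_K)}{t}=3(L+U)(Y_K)\le3|Y_K|+3m.$$

In both cases, $|X_K|\le3|Y_K|+4m$.

Next, $V_K$ is the midpoint of a subinterval of $[0,1]$ containing $V$, so $V/2\le V_K\le(1+V)/2$. By monotonicity,
$$|Y_K|\le\left|F_\eta^{-1}\left(\tfrac V2\right)\right|+\left|F_\eta^{-1}\left(\tfrac{1+V}2\right)\right|.$$
The two terms on the right do not depend on $K$. By a change of variables, each has $p$-th moment at most $2\,\mathbb E|Z|^p$. Dominated convergence now gives $\mathbb E|X_K-X|^p\to0$. ∎
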